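# A Short Proof of the Expansion of Two-Step Grouped Fixed-Effects Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme, Lamadon and Manresa (2017) show that a panel data likelihood can be maximized over kmeans groups, instead of individual effects, at the price of an incidental parameter bias and an approximation bias. This paper gives a short and self-contained proof of their main theorem. The proof selects one representative individual per group. Comparing the likelihood at the estimator with its value at the representatives' effects gives a rate of convergence. Combining the score equations with the representatives' efficient-score weights gives the expansion. The likelihood is never concentrated, and no result on fixed-effects estimators is needed. The argument requires neither concavity nor the original assumption that the concentrated sample likelihood is smooth.

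**JEL codes:** C23, C38.

**Keywords:** Panel data, grouped fixed-effects, kmeans clustering, efficient score.

## 1 Introduction

Empirical researchers often replace continuous unobserved heterogeneity by a moderate number of types. Bonhomme, Lamadon and Manresa (2017, BLM hereafter) justify this practice for a two-step estimator, which clusters individuals by kmeans and then maximizes the likelihood with one effect per cluster. According to their Theorem 1, the estimator of the common parameters has the same influence function as fixed-effects. The remainder is of order $1/T$ plus the mean squared error made in discretizing the true effects.

Their proof concentrates the group effects out of the likelihood. It must then control the level, the slope and the curvature of the concentrated likelihood, although the group effects are only known to be consistent on average. Most of its length comes from this task.

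I show that the task can be avoided. The estimator solves one score equation for the common parameters and one for each group. It therefore solves any combination of individual scores whose weights are constant within groups. The efficient score is nearly such a combination, because its weights are Lipschitz in the individual effect and members of a group have similar effects. Giving each individual the weights of one representative of her group produces an exact estimating equation. When this equation is expanded around the true parameters, the errors in the individual effects cancel to first order. An average bound on their squares is then enough, and it follows from one comparison of likelihood values.

The resulting proof delivers both conclusions of the theorem, with no restriction on the relative rates of $N$, $T$ and the number of groups. It also shows that part (iv) of BLM's Assumption 2 can be deleted.

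**Related literature and outline.** The closest work is BLM and its published version, Bonhomme, Lamadon and Manresa (2022). The latter also studies the group effects as functions of the common parameters. It assumes that the expected log-likelihood is strictly concave in the individual effects, and notes that concavity can be exchanged for an identification condition together with bounds on the derivatives of the sample objective. I take three ideas from BLM: the bound on the kmeans objective, the comparison with a grouped approximation to the truth (treating nearby and distant parameter values separately), and the near constancy of the efficient-score weights within groups.

Using the optimality of an estimator in a feasible direction close to the least favorable one is a classical device. See Shen (1997) and Chen and Shen (1998) for sieve estimators, and Murphy and van der Vaart (2000) for profile likelihoods. Deriving rates from a "basic inequality" is equally standard (van de Geer, 2000), as is replacing a cluster center by the nearest member of the cluster. Beyhum and Mugnier (2025) exploit orthogonality after kmeans in a linear model with time-varying heterogeneity. Bester and Hansen (2016) and Hahn *et al.* (2026) study nonlinear models with known groups. The contribution here is to apply the sieve device to the estimated partition, and to show that it reduces BLM's theorem to a few elementary inequalities.

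Section 2 defines the estimator. Section 3 states the results and compares the proofs, and Section 4 concludes. Appendix A contains the complete argument.

## 2 The two-step estimator

Individuals $i=1,\dots,N$ are observed for $T$ periods, with outcomes $Y_i$ and covariates $X_i$. The scaled log-likelihood of individual $i$ is $\ell_i(\alpha,\theta)=\ln f(Y_i\,|\,X_i,\alpha,\theta)/T$. The true values are $\alpha_{i0}\in\mathcal A$ and $\theta_0\in\Theta$, both of fixed dimension. The analysis is conditional on the $\alpha_{i0}$'s.

The classification step applies kmeans with $K$ groups to individual moment vectors $h_i$:

$$\big(\widehat h,\widehat k_1,\dots,\widehat k_N\big)\in\underset{(\widetilde h,\{k_i\})}{\operatorname{argmin}}\ \sum_{i=1}^N\big\|h_i-\widetilde h(k_i)\big\|^2,\qquad k_i\in\{1,\dots,K\}.\tag{1}$$

The estimation step takes the groups as given:

$$\big(\widehat\theta,\widehat\alpha\big)\in\underset{(\theta,\alpha)\in\Theta\times\mathcal A^K}{\operatorname{argmax}}\ \sum_{i=1}^N\ell_i\big(\alpha(\widehat k_i),\theta\big).\tag{2}$$

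The cost of discretizing is measured by the approximation bias:

$$B_\alpha(K)=\min_{(\alpha,\{k_i\})}\frac1N\sum_{i=1}^N\|\alpha_{i0}-\alpha(k_i)\|^2 .$$

Write $\delta=1/T+B_\alpha(K)$. Limits are taken as $N,T,K$ tend jointly to infinity.

In what BLM call conditional models, the distribution of the covariates depends on a further individual vector $\mu_{i0}$. The pair $(\alpha_{i0},\mu_{i0})$ then replaces $\alpha_{i0}$ as the index of the distribution of the data and as the quantity to be discretized, and the assumptions below are read accordingly.

## 3 Asymptotic properties of the two-step estimator

The assumptions are numbered as in BLM. Each is contained in the assumption that carries the same number there.

### 3.1 Classification step

**Assumption 1.** *(moments) For some Lipschitz function $\varphi$, the errors $\varepsilon_i=h_i-\varphi(\alpha_{i0})$ satisfy $\frac1N\sum_{i=1}^N\|\varepsilon_i\|^2=O_p(1/T)$.*

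**Assumption 3.** *(injectivity) The function $\varphi$ has a Lipschitz left inverse $\psi$, so that $\alpha_{i0}=\psi(\varphi(\alpha_{i0}))$.*

The estimation step will use only one property of the partition.

**Lemma 1.** *Under Assumptions 1 and 3, one can select a member of each non-empty group in such a way that, with $j(i)$ denoting the member selected in the group of $i$:*

$$\frac1N\sum_{i=1}^N\|\alpha_{j(i)0}-\alpha_{i0}\|^2=O_p(\delta).$$

I call $j(i)$ the *representative* of $i$. Representatives depend on the data and on the true effects, and appear only in the proof.

### 3.2 Estimation step

Stack the parameters as $\gamma=(\alpha,\theta)$, and let $\nabla$ denote differentiation with respect to $\gamma$. Put $\gamma_{i0}=(\alpha_{i0},\theta_0)$ and $\widehat\gamma_i=(\widehat\alpha(\widehat k_i),\widehat\theta)$. Let $\mathbb E_a$ be the expectation for an individual whose true effect is $a$, and write $\mathbb E$ for $\mathbb E_{\alpha_{i0}}$. The score and the information matrix of individual $i$ are:

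$$g_i=\nabla\ell_i(\gamma_{i0}),\qquad J_i=-\mathbb E\,\nabla^2\ell_i(\gamma_{i0})=\begin{pmatrix}J_i^{\alpha\alpha}&J_i^{\alpha\theta}\\ J_i^{\theta\alpha}&J_i^{\theta\theta}\end{pmatrix}.$$

Define the efficient-score weights, the efficient score and the efficient information by:

$$P_i=\Big(-J_i^{\theta\alpha}(J_i^{\alpha\alpha})^{-1},\ I\Big),\qquad s_i=P_i\,g_i,\qquad H_i=J_i^{\theta\theta}-J_i^{\theta\alpha}(J_i^{\alpha\alpha})^{-1}J_i^{\alpha\theta}.$$

Then $s_i$ and $H=\lim\frac1N\sum_{i=1}^NH_i$ are the quantities in BLM's theorem. Multiplying out gives:

$$P_iJ_i=\big(0,\ H_i\big).\tag{3}$$

**Assumption 2.** *(regularity)*

*(i) Individuals are independent, and the distribution of the data of $i$ depends on $i$ only through $\alpha_{i0}$. The function $\ell_i$ has three derivatives. The sets $\mathcal A$ and $\Theta$ are compact, and $\theta_0$ is interior to $\Theta$.*

*(ii) For each $\eta>0$ and for large $T$, the difference $\mathbb E\ell_i(\gamma_{i0})-\mathbb E\ell_i(\gamma)$ is bounded away from zero, uniformly over $\alpha_{i0}$ and over $\gamma\in\mathcal A\times\Theta$ with $\|\gamma-\gamma_{i0}\|>\eta$. The matrix $\lim_{T\to\infty}J_i^{\alpha\alpha}$ is positive definite, uniformly in $\alpha_{i0}$. The matrix $H$ is positive definite.*

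*(iii) For $m=0,\dots,3$:*

$$\sup_{\alpha_{i0}}\sup_\gamma\|\mathbb E\nabla^m\ell_i(\gamma)\|=O(1),\qquad\max_{i}\sup_\gamma\|\nabla^m\ell_i(\gamma)-\mathbb E\nabla^m\ell_i(\gamma)\|=o_p(1).$$

*For $m=1,2$:*

$$\frac1N\sum_{i=1}^N\|\nabla^m\ell_i(\gamma_{i0})-\mathbb E\nabla^m\ell_i(\gamma_{i0})\|^2=O_p(1/T).$$

*Lastly:*

$$\sup_{\alpha_{i0}}\left\|\frac{\partial}{\partial a'}\Big|_{a=\alpha_{i0}}\mathbb E_a\left(\operatorname{vec}\frac{\partial^2\ell_i(\gamma_{i0})}{\partial\gamma\,\partial\alpha'}\right)\right\|=O(1).$$

BLM's proof relies on three customary conventions without listing them. I adopt the same ones.

(a) Derivatives may be taken under the integral sign, so that $\mathbb Eg_i=0$ and $\mathbb Eg_ig_i'=J_i/T$. BLM need this for their (A6), and for the average score to be $O_p(1/\sqrt{NT})$.

(b) The smoothness conditions hold on segments joining points of $\mathcal A$, which is automatic if $\mathcal A$ is convex. BLM use this in mean value expansions such as their (A9).

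(c) With probability approaching one, the estimated group effects solve their score equations. BLM use this to derive their (A15) and (A21). Appendix A.3 shows that (c) is unnecessary when the true effects stay away from the boundary of $\mathcal A$.

**Theorem 1.** *(BLM) Under Assumptions 1, 2 and 3, as $N,T,K$ tend to infinity:*

$$\widehat\theta=\theta_0+H^{-1}\frac1N\sum_{i=1}^Ns_i+O_p\left(\frac1T\right)+O_p\big(B_\alpha(K)\big)+o_p\left(\frac1{\sqrt{NT}}\right),\tag{4}$$

$$\frac1N\sum_{i=1}^N\big\|\widehat\alpha(\widehat k_i)-\alpha_{i0}\big\|^2=O_p\left(\frac1T\right)+O_p\big(B_\alpha(K)\big).\tag{5}$$

*In conditional models the same conclusions hold with $B_{(\alpha,\mu)}(K)$ in place of $B_\alpha(K)$.*

The proof is built on the following consequence of the first-order conditions in (2):

$$\frac1N\sum_{i=1}^NP_{j(i)}\nabla\ell_i(\widehat\gamma_i)=0.\tag{6}$$

To first order, the $i$th term is $P_i\big(g_i-J_i(\widehat\gamma_i-\gamma_{i0})\big)$. By (3) this equals $s_i-H_i(\widehat\theta-\theta_0)$, which does not involve the estimated effects. Every other term is a product of two errors. These products are bounded for each realization of the data, so the dependence between the groups and the scores plays no role.

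**Example: linear regression.** Let $Y_{it}=X_{it}'\theta_0+\alpha_{i0}+U_{it}$, with standard normal errors and $\mathbb EX_{it}=\mu_{i0}$. Then $P_i=(-\mu_{i0},I)$, and (6) reads $\sum_{i,t}(X_{it}-\mu_{j(i)0})\widehat U_{it}=0$. It holds because the least squares residuals $\widehat U_{it}$ are orthogonal to the covariates and to every variable that is constant within groups.

### 3.3 Comparison with earlier proofs

BLM work with the maximizers $\widehat\alpha(k,\theta)$ of the group likelihoods at each $\theta$. Their proof has four parts.

1. The concentrated likelihood converges uniformly in $\theta$, their (A5). This uses implicit differentiation of the population maximizers, and known expansions of fixed-effects estimators.
2. Its score is close to the efficient score, their (A3). This involves solving each group's score equation and comparing several weighted group means.
3. Its Hessian converges, their (A4). This involves differentiating $\widehat\alpha(k,\theta)$, bounding the share of individuals whose group Hessian is nearly singular, and invoking Assumption 2(iv), which bounds the derivatives of $\ell_i(\widehat\alpha(\widehat k_i,\theta),\theta)$.
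4. The rate for the group effects, first obtained at $\theta_0$, is derived again at $\widehat\theta$.

The 2022 version adds concavity but keeps the functions $\widehat\alpha(k,\theta)$ and their population counterparts. It controls them through technical lemmas proved in a supplement. Those lemmas also serve for time-varying heterogeneity, which I do not consider.

The present proof uses neither family of functions, for two reasons. First, the rate for the group effects is allowed to contain the unknown term $\|\widehat\theta-\theta_0\|^2$. It can then be proved once, directly at $\widehat\theta$, and that term is absorbed at the end. Second, a single expansion of (6) replaces parts 2 and 3. The matrix $H$ comes from the algebraic identity (3), so no sample Hessian is inverted and no estimator is differentiated. This is why neither concavity nor Assumption 2(iv) is needed.

## 4 Conclusion

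The expansion of two-step grouped fixed-effects rests on two approximations: the true effects and the efficient-score weights must both be nearly constant within groups. One representative per group supplies both. The first approximation gives a rate through a likelihood comparison, and the second turns the first-order conditions into an approximate efficient-score equation.

## References

[1] Bester, A., and C. Hansen (2016): "Grouped Effects Estimators in Fixed Effects Models," *Journal of Econometrics*, 190(1), 197–208.

[2] Beyhum, J., and M. Mugnier (2025): "Inference after Discretizing Time-Varying Unobserved Heterogeneity," arXiv:2412.07352.

[3] Bonhomme, S., T. Lamadon, and E. Manresa (2017): "Discretizing Unobserved Heterogeneity," manuscript, April 2017.

[4] Bonhomme, S., T. Lamadon, and E. Manresa (2022): "Discretizing Unobserved Heterogeneity," *Econometrica*, 90(2), 625–643, with supplement; arXiv:2102.02124.

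[5] Chen, X., and X. Shen (1998): "Sieve Extremum Estimates for Weakly Dependent Data," *Econometrica*, 66(2), 289–314.

[6] Hahn, J., Z. Liao, K. Menzel, Q. Vuong, and W. Zhou (2026): "Estimation and Inference in Panel Models with Grouped Heterogeneity," arXiv:2612.22043.

[7] Murphy, S. A., and A. W. van der Vaart (2000): "On Profile Likelihood," *Journal of the American Statistical Association*, 95, 449–465.

[8] Shen, X. (1997): "On Methods of Sieves and Penalization," *Annals of Statistics*, 25(6), 2555–2591.

[9] van de Geer, S. (2000): *Empirical Processes in M-Estimation*, Cambridge University Press.

# APPENDIX

## A Proofs

The letters $c$ and $C$ denote positive non-random constants that do not depend on $i,N,T,K$ and may change from line to line. Statements about random quantities hold for all $i$ simultaneously, on an event whose probability tends to one. In this sense, Assumption 2(iii) implies that the first three derivatives of $\ell_i$ are bounded by $C$.

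### A.1 Proof of Lemma 1

In each non-empty group $k$, select a member $j$ that minimizes $\|\varphi(\alpha_{j0})-\widehat h(k)\|$. Let $L$ be a Lipschitz constant for both $\varphi$ and $\psi$. Since $i$ is itself a candidate for $j(i)$:

$$\begin{aligned}\|\alpha_{j(i)0}-\alpha_{i0}\|&\le L\|\varphi(\alpha_{j(i)0})-\varphi(\alpha_{i0})\|\\&\le2L\|\varphi(\alpha_{i0})-\widehat h(\widehat k_i)\|\le2L\big(\|\varepsilon_i\|+\|h_i-\widehat h(\widehat k_i)\|\big).\end{aligned}$$

Let $(\alpha^*,\{k_i^*\})$ attain $B_\alpha(K)$. The partition $\{k_i^*\}$ with centers $\varphi(\alpha^*(k))$ is feasible in (1), so:

$$\frac1N\sum_{i=1}^N\|h_i-\widehat h(\widehat k_i)\|^2\le\frac1N\sum_{i=1}^N\|h_i-\varphi(\alpha^*(k_i^*))\|^2\le\frac2N\sum_{i=1}^N\|\varepsilon_i\|^2+2L^2B_\alpha(K).$$

Square and average the first display, substitute the second, and apply Assumption 1. ∎

### A.2 Proof of Theorem 1

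**Preliminaries.** I first check that, for some $\lambda>0$, all large $T$, and all $i,j$:

$$J_i^{\alpha\alpha}\ge\lambda I,\qquad\|P_i\|\le C,\qquad\|P_j-P_i\|\le C\|\alpha_{j0}-\alpha_{i0}\|.\tag{A1}$$

Let $F(a,b)=-\mathbb E_a[\partial^2\ell_i(b,\theta_0)/\partial\gamma\,\partial\alpha']$, so that $F(\alpha_{i0},\alpha_{i0})$ stacks $J_i^{\alpha\alpha}$ and $J_i^{\theta\alpha}$. The bound on expected third derivatives and the last condition in Assumption 2(iii) give, as $b\to a$:

$$\|F(b,b)-F(a,a)\|\le\|F(b,b)-F(b,a)\|+\|F(b,a)-F(a,a)\|\le(C+o(1))\|b-a\|.$$

This holds at every point of every segment, so $a\mapsto F(a,a)$ is Lipschitz, uniformly in $T$. As $\mathcal A$ is compact, the convergence of $J_i^{\alpha\alpha}$ in Assumption 2(ii) is therefore uniform in $\alpha_{i0}$, which gives the first claim in (A1). The other two follow because $J_i^{\theta\alpha}$ and $(J_i^{\alpha\alpha})^{-1}$ are then bounded Lipschitz functions of $\alpha_{i0}$.

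Next, let $\Delta_i=\widehat\gamma_i-\gamma_{i0}$, and collect the sampling and grouping errors in:

$$e_i=\|g_i\|+\|\nabla^2\ell_i(\gamma_{i0})+J_i\|+\|\alpha_{j(i)0}-\alpha_{i0}\|,\qquad R=\frac1N\sum_{i=1}^Ne_i^2 .$$

By Assumption 2(iii), $\mathbb Eg_i=0$, and Lemma 1, $R=O_p(\delta)$. The compact set $\mathcal A$ can be covered by $K$ balls whose radius tends to zero. Hence $\delta\to0$ and $R=o_p(1)$.

**Consistency and a first rate.** Let $D_i(\gamma)=\ell_i(\gamma)-\ell_i(\gamma_{i0})$. Setting $\theta=\theta_0$ and giving each group the true effect of its representative is feasible in (2). Together with Taylor's formula, this implies:

$$\frac1N\sum_{i=1}^ND_i(\widehat\gamma_i)\ \ge\ \frac1N\sum_{i=1}^ND_i(\alpha_{j(i)0},\theta_0)\ \ge\ -CR.\tag{A2}$$

By Assumption 2(ii) and the uniform convergence of $\ell_i$, for each $\eta>0$ there is a $\zeta>0$ such that:

$$D_i(\gamma)\le-\zeta\quad\text{whenever }\|\gamma-\gamma_{i0}\|>\eta.\tag{A3}$$

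If $\|\widehat\theta-\theta_0\|>\eta$, then (A3) applies to every $\widehat\gamma_i$, and (A2) forces $CR\ge\zeta$. Since $R=o_p(1)$, it follows that $\widehat\theta$ is consistent.

For $\|\gamma-\gamma_{i0}\|\le\eta$, the matrix $-\partial^2\ell_i(\gamma)/\partial\alpha\,\partial\alpha'$ is within $C\eta+o_p(1)$ of $J_i^{\alpha\alpha}$, uniformly in $i$. Fix $\eta$ small enough that this matrix is at least $\lambda I/2$, and that $\Theta$ contains the ball of radius $\eta$ around $\theta_0$. Write $u=\|\alpha-\alpha_{i0}\|$ and $v=\|\theta-\theta_0\|$. When $\|\gamma-\gamma_{i0}\|\le\eta$, Taylor's formula and the inequality $xu\le\lambda u^2/16+4x^2/\lambda$ give:

$$D_i(\gamma)\le e_i(u+v)-\frac\lambda4u^2+C(uv+v^2)\le-\frac\lambda8u^2+C(e_i^2+v^2).$$

When $\|\gamma-\gamma_{i0}\|>\eta$, (A3) gives $D_i(\gamma)\le-\zeta\le-cu^2$, because $\mathcal A$ is bounded. Thus $D_i(\gamma)\le-cu^2+C(e_i^2+v^2)$ on all of $\mathcal A\times\Theta$. Evaluate this bound at $\widehat\gamma_i$, average over $i$, and compare with (A2) to obtain:

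$$\frac1N\sum_{i=1}^N\|\Delta_i\|^2\le C\big(R+\|\widehat\theta-\theta_0\|^2\big).\tag{A4}$$

**Expansion of the score equations.** Since $\widehat\theta$ is consistent, it lies inside the ball just chosen, and $\sum_i\partial\ell_i(\widehat\gamma_i)/\partial\theta=0$. By convention (c), $\partial\ell_i(\widehat\gamma_i)/\partial\alpha$ sums to zero within each group. The first block of $P_{j(i)}$ is constant within groups and the second is the identity, so (6) holds.

Split the $i$th term of (6) as:

$$P_i\big(g_i-J_i\Delta_i\big)+P_i\big(\nabla\ell_i(\widehat\gamma_i)-g_i+J_i\Delta_i\big)+\big(P_{j(i)}-P_i\big)\nabla\ell_i(\widehat\gamma_i).$$

By (3), the first term equals $s_i-H_i(\widehat\theta-\theta_0)$. The bounds on the third and second derivatives of $\ell_i$ give, respectively:

$$\|\nabla\ell_i(\widehat\gamma_i)-g_i+J_i\Delta_i\|\le e_i\|\Delta_i\|+C\|\Delta_i\|^2,\qquad\|\nabla\ell_i(\widehat\gamma_i)\|\le e_i+C\|\Delta_i\|.$$

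By (A1), $\|P_i\|\le C$ and $\|P_{j(i)}-P_i\|\le Ce_i$. The second and third terms therefore have norm at most $C(e_i^2+\|\Delta_i\|^2)$. Let $\overline s=\frac1N\sum_is_i$ and $\overline H=\frac1N\sum_iH_i$. Averaging over $i$ and using (6) and (A4):

$$\big\|\overline H(\widehat\theta-\theta_0)-\overline s\big\|\le C\big(R+\|\widehat\theta-\theta_0\|^2\big).\tag{A5}$$

**Proof of (4) and (5).** The matrix $\overline H$ tends to the non-singular matrix $H$, and $\widehat\theta$ is consistent. The quadratic term in (A5) can thus be absorbed into the left-hand side, leaving $\|\widehat\theta-\theta_0\|\le C(\|\overline s\|+R)$. Moreover $\|s_i\|\le Ce_i$, so $\|\overline s\|^2\le CR$. It follows that $\|\widehat\theta-\theta_0\|^2=O_p(\delta)$.

Substituting this rate in (A4) proves (5). Substituting it in (A5) gives:

$$\widehat\theta-\theta_0=\overline H^{-1}\overline s+O_p(\delta).$$

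Finally, the $s_i$ are independent, with mean zero and variances $P_iJ_iP_i'/T$ that are uniformly $O(1/T)$. Hence $\overline s=O_p(1/\sqrt{NT})$, and $(\overline H^{-1}-H^{-1})\overline s=o_p(1/\sqrt{NT})$. This proves (4).

**Conditional models.** Let $\xi_{i0}=(\alpha_{i0},\mu_{i0})$. The proofs of Lemma 1 and (A1) apply with $\xi_{i0}$ in place of $\alpha_{i0}$, the second argument of $F$ entering $\ell_i$ through its $\alpha$ component. Define $e_i$ using $\|\xi_{j(i)0}-\xi_{i0}\|$, which is at least $\|\alpha_{j(i)0}-\alpha_{i0}\|$. The rest of the argument is unchanged, with $\delta=1/T+B_{(\alpha,\mu)}(K)$. ∎

### A.3 Group effects on the boundary

Suppose that, instead of convention (c), every $\alpha_{i0}$ is at distance at least $\rho>0$ from the boundary of $\mathcal A$. The proofs of consistency and of (A4) did not use (c). The score equation of group $k$ can fail only if $\widehat\alpha(k)$ is on the boundary, and then $\|\Delta_i\|\ge\rho$ for all members of that group. Since scores and weights are bounded, the left-hand side of (6) has norm at most:

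$$\frac CN\sum_{i=1}^N\mathbf 1\{\|\Delta_i\|\ge\rho\}\le\frac{C}{\rho^2N}\sum_{i=1}^N\|\Delta_i\|^2 .$$

By (A4), this only changes the constant in (A5), so Theorem 1 continues to hold.
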